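\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Torus}{\mathbb T^d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\title{Exact Forward Coins for Sign-Changing and Complex Potentials\\
with Nearly Sharp Query Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

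\begin{abstract}
Likelihood-coin posterior sampling requires random bits whose mean is exactly a
PDE observable. For $(\lambda+q-\frac12\Delta)u=h$ on the $d$-dimensional
torus, Poisson killing supplies such bits when $q\ge0$. We study their cost when
this sign condition is removed. The potential is measurable with $|q|\le M$, the
source is known with $|h|\le\lambda\le M$, and the cost is the worst-case
expected number of values of $q$ needed for one bit with mean
$\frac12+\frac14\re u(s)$. For real sources and $q\ge0$, the optimal cost is
exactly $M/(4\lambda)$. For real problems with potentials of either sign that
retain the maximum principle, it is of order $(M/\lambda)^2$, with constants
independent of $d$. For possibly indefinite or complex problems with $L^2$
resolvent norm at most $1/\lambda$ and $|u|\le1$, it is of order $M^{2+d/2}$ up
to one logarithmic factor, for fixed $d$ and $\lambda$. The two new coins turn
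unbounded Monte Carlo representations into bounded ones by rare calls to
themselves, and have no discretization bias. The corresponding lower bounds
extend to posterior samplers that select among prior draws by inspecting their
point values.
\end{abstract}

\section{Introduction}

A Bayesian inverse problem can be sampled exactly without evaluating its forward
map, provided that each observable is available as the mean of a random bit.
\citet{DY} convert such forward coins into Gaussian likelihood coins and use them
to thin a prior point process. For the resolvent equation
$(\lambda+q-\frac12\Delta)u=h$ with $0\le q\le M$, they obtain the forward coin
by Poisson killing, a device familiar from exact simulation of diffusions
\citep{BR}. It inspects at most $M/\lambda$ values of $q$ on average. At the end
of their Section~4 they list sign-changing potentials and oscillatory or
complex-valued observables among the cases that their theory does not reach.

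The obstruction is boundedness. A negative potential can be represented by
branching \citep{McK} or by weights \citep{BPRF,Saw}, but the resulting
estimators are in general unbounded and cannot serve as probabilities. For an
indefinite operator, such as a Helmholtz operator, the Feynman--Kac integral
itself diverges.

We construct exact coins in both situations and show how cheap they can be. The
condition $q\ge0$ implies a maximum principle, which in turn implies $L^2$
stability and $|u|\le1$. These three levels of information have optimal costs of
order
\[
 M,\qquad M^2,\qquad M^{2+d/2},
\]
the last up to a factor $\log M$. On the two-dimensional torus used by Deng and
Yang, the exponents are $1$, $2$ and $3$. Dimension-free cost therefore survives
the loss of the sign condition, but not the loss of the maximum principle. The
third rate is the cost of surveying the whole medium: there are about $M^{d/2}$
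cells of the size of a wavelength, and learning the average of $q$ on one cell to
unit accuracy takes about $M^2$ values.

Both constructions replace an additive representation of $u$ by a multiplicative
one, which is bounded but has a second-order error. That error is a power series
in values of $u$, so the estimator can remove it by calling itself. Because the
error is quadratic, the calls can be made rare enough for the recursion to
terminate. The third lower bound comes from an explicit potential whose resolvent
is bounded on $L^2$ but amplifies a remote perturbation by $M^{d/4}$ at the
sensor.

\paragraph{Earlier work.}
\citet{Kwas} and \citet{Hein} study the randomized complexity of Feynman--Kac
integrals and elliptic equations as the accuracy tends to zero over fixed
smoothness classes. Here the output must be an exact bit and the large parameter
is the amplitude of the potential. We use the linear Bernoulli factory of
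\citet{Hub16}; such factories also enter the exact diffusion sampler of
\citet{BJL}. Subcritical recursion is an established method of perfect simulation
\citep{Hub19,AJ}. Its closest use is by \citet{LWYZ}, who combine it with residual
correction for spin systems, in a setting where the relevant inverse has bounded
absolute row sums. No such bound holds uniformly in our third class. For that
class we also borrow sequential residual correction \citep{Hal}, iterate
averaging \citep{PJ}, and the product $\prod(1+i\delta_t)$ from the martingale
central limit theorem \citep{McL}. The lower bounds use Bakhvalov's method of
random signs on fine cells \citep[see][]{Nov}. The use of power-law profiles to
separate $L^2$ from $L^\infty$ bounds is in the spirit of \citet{DS}.

\paragraph{Contributions and scope.}
The contributions are the two exact coins and the lower bounds. We know of no
earlier exact coin for either of the two larger classes. Cost always means the
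number of evaluations of $q$; arithmetic and sampling from known distributions
are free. The bounds are worst-case over measurable potentials, with no
smoothness assumed.

Section~\ref{sec:model} defines the classes and states the main theorem.
Sections~\ref{sec:branch} and~\ref{sec:phase} construct the coins.
Section~\ref{sec:lower} proves the lower bounds and draws the consequences for
posterior sampling, and Section~\ref{sec:conclusion} records what remains open.

\section{Forward coins and their query cost}
\label{sec:model}

This section fixes the problem and collects the two general tools used by the
constructions.

\subsection{Three resolvent classes}

Let $\Torus=\mathbb R^d/\mathbb Z^d$, let $0<\lambda\le M$, and put
$\kappa=M/\lambda$. For Borel functions with $|q|\le M$ and $|h|\le\lambda$,
consider
\begin{equation}
 H_qu=h\quad\text{on }\Torus,\qquad H_q=\lambda+q-\tfrac12\Delta .
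 \label{eq:pde}
\end{equation}
When $H_q:W^{2,2}\to L^2$ is invertible, elliptic regularity makes $u$
continuous. Among the pairs $(q,h)$ for which it is invertible, define
\begin{align*}
 \cA_1&=\{q,h\text{ real}:\ q\ge0\},\\
 \cA_2&=\{q,h\text{ real}:\ 0\le H_q^{-1}\lambda\le1\},\\
 \cA_3&=\{q,h\text{ complex}:\ \|H_q^{-1}\|_{L^2\to L^2}\le1/\lambda,\
          \|u\|_\infty\le1\}.
\end{align*}
Here $H_q^{-1}\lambda$ is the solution for the constant source $\lambda$.

\begin{lemma}
\label{lem:nested}
We have $\cA_1\subset\cA_2\subset\cA_3$. On $\cA_2$ the maximum principle holds:
$0\le h\le\lambda$ implies $0\le u\le1$.
\end{lemma}

\begin{proof}
The first inclusion follows from the Feynman--Kac formula. For a pair in $\cA_2$,
put $\bar u=H_q^{-1}\lambda$ and let $\varphi>0$ be the ground state of $H_q$,
with eigenvalue $E_0$. Then
$E_0\int\varphi\bar u=\lambda\int\varphi\ge\lambda\int\varphi\bar u>0$, so
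$E_0\ge\lambda$. Hence $H_q^{-1}=\int_0^\infty e^{-tH_q}\,\mathrm dt$ has norm at
most $1/\lambda$ and preserves positivity. In particular $|u|\le\bar u\le1$.
\end{proof}

The class $\cA_2$ contains potentials that are negative of order $M$ on a fixed
fraction of the torus. One example is obtained by prescribing
$\bar u=\frac12+\frac14\cos(2\pi nx_1)$, with $n$ a small multiple of $\sqrt M$,
and solving for $q$. The resolvent bound in $\cA_3$ holds whenever
$\im q\ge\lambda$, whatever the real part. Thus $\cA_3$ includes damped Helmholtz
problems with $|u|\le1$.

\begin{definition}[Forward coin]
Fix a sensor $s\in\Torus$. A forward coin for $\cA_j$ is a randomized algorithm
that knows $\lambda$, $M$ and $h$, and evaluates $q$ at adaptively chosen points.
For every $(q,h)\in\cA_j$ it must halt almost surely and return a bit with mean
\[
 p_s(q)=\tfrac12+\tfrac14\re u(s).
\]
Its cost is the supremum over $\cA_j$ of the expected number of evaluations. The
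infimum of the costs of all forward coins for $\cA_j$ is denoted by $\cC_j$.
\end{definition}

The affine normalization accommodates solutions of either sign. In a Gaussian
likelihood it only rescales the datum and the noise level.

\begin{theorem}[Optimal cost of a forward coin]
\label{thm:main}
For all $d\ge1$ and $0<\lambda\le M$,
\begin{gather*}
 \cC_1=\kappa/4,\qquad 10^{-5}\kappa^2\le\cC_2\le1900\,\kappa^2,\\
 c_{d,\lambda}\,M^{2+d/2}\le\cC_3\le C_d\,\kappa^2(1+M)^{d/2}\log(2+M),
\end{gather*}
where the positive constants depend only on their subscripts.
\end{theorem}

The upper bounds are Proposition~\ref{prop:kill}, Theorem~\ref{thm:branch} and
Theorem~\ref{thm:phase}. The lower bounds are Theorem~\ref{thm:lower}.

Our algorithms use each value of $q$ once, either in a probability that is affine
in it or in an affine factor of a weight. Each evaluation may therefore be
replaced by an independent unbiased estimate with the same admissible range. In
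particular, the lazy field-value coins of \citet[Theorem~4.2]{DY} suffice. The
lower bounds allow exact evaluations.

\subsection{Linear factories and subcritical recursion}

An $r$-coin is a Bernoulli variable with mean $r$. We use the following result of
\citet[Theorem~1]{Hub16}. For $C>1$ and $0<\varepsilon\le1/2$, there is an
algorithm that turns independent $r$-coins into a $Cr$-coin whenever
$Cr\le1-\varepsilon$, and it uses at most $9.5\,C/\varepsilon$ coins on average.
We call it the linear factory with multiplier $C$.

Every call to a subroutine uses fresh randomness. Expected costs of nested
procedures can thus be multiplied, by Wald's identity.

Let $f$ be a function on $\Torus$ and let $\mathcal V\subset\mathbb C$ be bounded.
A \emph{helper} for $(f,\mathcal V)$ returns, on input $x$, a
$\mathcal V$-valued random variable with mean $f(x)$. The next lemma is a form of
the local-correctness principle of \citet{Hub19}.

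\begin{lemma}
\label{lem:rec}
Suppose that a helper for $(f,\mathcal V)$ exists as a probability kernel. Let
$\mathsf P$ be a procedure that calls a helper. Assume that, for every helper and
every input $x$, it halts almost surely and returns a $\mathcal V$-valued variable
with mean $f(x)$. Assume also that it makes on average at most $Q$ evaluations of
$q$ and at most $1/2$ helper calls. If the helper calls are answered by
$\mathsf P$ itself, the recursion halts almost surely, is a helper for
$(f,\mathcal V)$, and makes at most $2Q$ evaluations on average.
\end{lemma}

\begin{proof}
Let $\mathsf P_n$ be the recursion in which calls at depth $n$ are answered by the
given kernel. By induction, $\mathsf P_n$ is a helper, and its expected number of
calls at depth $k\le n$ is at most $2^{-k}$. It therefore makes at most $2Q$
evaluations on average. The full recursion coincides with $\mathsf P_n$ unless
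depth $n$ is reached, which has probability at most $2^{-n}$. Bounded convergence
gives the mean, and monotone convergence gives the cost.
\end{proof}

\section{Branching coins under the maximum principle}
\label{sec:branch}

We first record the cost of Poisson killing in the present normalization, and
then extend it to potentials of either sign.

\begin{proposition}
\label{prop:kill}
We have $\cC_1\le\kappa/4$.
\end{proposition}

\begin{proof}
Run Brownian motion from $s$ for an exponential time of rate $\lambda$, and let
$Y$ be its endpoint. At the events of a Poisson process of rate $M$, kill it with
probability $q/M$ at its current position. If $I$ is the survival indicator, then
$u(s)=\E[I\,h(Y)/\lambda]$ by the Feynman--Kac formula. With $U$ uniform on
$[0,1]$, return the indicator of $U<\frac12+\frac14I\,h(Y)/\lambda$. Given the
path and the Poisson events, the value of $I$ is needed with probability at most
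$1/4$. The expected number of Poisson events is $\kappa$.
\end{proof}

Now let $(q,h)\in\cA_2$ with $h\ge0$, so that $0\le u\le1$. Let $Y$ be the
position of Brownian motion started at $x$ after an independent exponential time
of rate $\lambda+M$. Writing \eqref{eq:pde} as
$(\lambda+M-\frac12\Delta)u=h+(M-q)u$ gives
\begin{equation}
 u(x)=\frac{\E\,[h(Y)+(M-q(Y))u(Y)]}{\lambda+M}.
 \label{eq:onestep}
\end{equation}
This describes a particle that splits in two with probability
$(M-q(Y))/(2\lambda+2M)$, the contributions of the two children being added.

Bits cannot be added, but for rare events logical OR is close to addition. The OR
of two independent $a$-coins has mean $2a-a^2$, and a third coin restores the
missing term:
\begin{equation}
 1-(1-a)^2\Bigl(1-\frac{a^2}{(1-a)^2}\Bigr)=2a,\qquad
 \frac{a^2}{(1-a)^2}=\sum_{m\ge2}(m-1)a^m .
 \label{eq:or}
\end{equation}
Put $\epsilon=1/(50\kappa)$ and $a(x)=\epsilon u(x)/2$. The following procedures
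are designed to have means $u/2$, $a$ and $a^2/(1-a)^2$.

\begin{description}
\item[$\mathsf{Coin}(x)$.] Apply the linear factory with multiplier $1/\epsilon$
and $\varepsilon=1/2$ to $\mathsf{Rare}(x)$.
\item[$\mathsf{Rare}(x)$.] Draw $Y$ as above. With probability
$\lambda/(\lambda+M)$, return an $\epsilon h(Y)/(2\lambda)$-coin. Otherwise
evaluate $q(Y)$ and return $0$ with probability $(1+q(Y)/M)/2$. In the remaining
case run $\mathsf{Rare}(Y)$ twice and $\mathsf{Fix}(Y)$ once, and return the OR of
the three bits.
\item[$\mathsf{Fix}(x)$.] For each $m\ge2$, with probability $(m-1)\epsilon^m$
return the product of $m$ runs of $\mathsf{Coin}(x)$. With the remaining
probability return $0$.
\end{description}

\begin{theorem}[Branching forward coin]
\label{thm:branch}
For $(q,h)\in\cA_2$ with $h\ge0$, $\mathsf{Coin}(x)$ halts almost surely, returns
a $u(x)/2$-coin, and makes at most $1900\,\kappa^2$ evaluations on average.
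Consequently $\cC_2\le1900\,\kappa^2$.
\end{theorem}

\begin{proof}
Answer the calls to $\mathsf{Coin}$ inside $\mathsf{Fix}$ by a helper for
$(u/2,\{0,1\})$. Then $\mathsf{Fix}$ has mean $a^2/(1-a)^2$ by \eqref{eq:or}.

The calls to $\mathsf{Rare}$ that descend from one call form a binary tree with
mean offspring kernel
\[
 \mathcal Bf(x)=\frac{\E\,[(M-q(Y))f(Y)]}{\lambda+M}.
\]
Equation \eqref{eq:onestep} for $\bar u=H_q^{-1}\lambda$ reads
$\bar u=(1+\kappa)^{-1}+\mathcal B\bar u$. Iterating it and using
$0\le\bar u\le1$ gives $\sum_{n\ge0}\mathcal B^n1\le1+\kappa$. The tree thus has
at most $1+\kappa$ nodes on average. Each node evaluates $q$ with probability
$\kappa/(1+\kappa)$, so there are at most $\kappa$ evaluations on average. A tree
with $n$ nodes has $(n-1)/2$ branchings, so there are at most $\kappa/2$ calls to
$\mathsf{Fix}$ on average.

If generation $n$ of the tree is replaced by exact $a$-coins, then
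\eqref{eq:onestep} and \eqref{eq:or} show by induction that the root has mean
$a(x)$. The tree is almost surely finite, so $\mathsf{Rare}(x)$ is an
$a(x)$-coin. Since $a/\epsilon\le1/2$, the factory returns a $u(x)/2$-coin after
at most $19/\epsilon$ runs of $\mathsf{Rare}$ on average. The expected number of
evaluations is at most $19\kappa/\epsilon=950\kappa^2$. The expected number of
helper calls is at most
\[
 \frac{19}{\epsilon}\cdot\frac\kappa2\sum_{m\ge2}m(m-1)\epsilon^m
 =\frac{19\kappa\epsilon}{(1-\epsilon)^3}\le\frac{0.38}{0.98^3}<\frac12 .
\]
Lemma~\ref{lem:rec} proves the first assertion.

For a real source of either sign, put $u_\pm=H_q^{-1}h_\pm$, where $h_\pm$ are the
positive and negative parts. With equal probabilities, return a $u_+(s)/2$-coin or
the complement of a $u_-(s)/2$-coin. The mean is $\frac12+\frac14u(s)$.
\end{proof}

\section{Phase coins for indefinite and complex potentials}
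\label{sec:phase}

On $\cA_3$ the branching tree can be infinite, and contributions of opposite sign
must be cancelled. We perform the cancellation in a space of trigonometric
polynomials. This space only stores residuals and introduces no truncation error.
Throughout the section, $(q,h)\in\cA_3$, the symbol $\|\cdot\|$ denotes the $L^2$
norm, and $[f,g]=\int fg$ is the bilinear pairing. Constants $C$ depend only on
$d$.

\subsection{A finite system accessible by short walks}

Fix an even $\chi\in C_c^\infty(\mathbb R^d)$ supported in the unit ball, with
$0\le\chi\le1$ and $\chi(0)=1$. For $L>0$, let $S$ and $\Phi$ be the Fourier
multipliers with symbols
\[
 \chi(\xi/L)\quad\text{and}\quad
 \bigl(\tfrac12|\xi/L|^2+\chi(\xi/L)^2\bigr)^{-1},
 \qquad \xi\in2\pi\mathbb Z^d .
\]
Their convolution kernels $k$ and $\phi$ are real and even.

There is a constant $c_0\ge1$, independent of $L$, such that
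$\|k\|_1,\|\phi\|_1\le c_0$. Indeed, a dyadic partition of unity writes
$(\frac12|\xi|^2+\chi(\xi)^2)^{-1}$ as
$\varphi_0(\xi)+\sum_{j\ge1}4^{-j}\varphi_1(2^{-j}\xi)$ with
$\varphi_0,\varphi_1\in C_c^\infty$. Its inverse Fourier transform is therefore
integrable, as is that of $\chi$. Rescaling the symbol and periodizing the kernel
do not increase the $L^1$ norm.

Choose $L^2=2c_0(M+\lambda)$ and put $V=\lambda+q$. Then $L^{-2}\Phi V$ has norm at
most $1/2$ on $L^2$ and on $L^\infty$, and
\begin{equation}
 T:=L^2(H_q+L^2S^2)^{-1}=\sum_{m\ge0}(-L^{-2}\Phi V)^m\Phi,\qquad
 u=T(L^{-2}h+S^2u).
 \label{eq:T}
\end{equation}
The operators $S$ and $T$ are symmetric for $[\cdot,\cdot]$.

Let $\cT$ be the space of complex trigonometric polynomials with frequencies
$|\xi|\le L$, and let $N=\dim\cT$. The translates $k_x=k(\cdot-x)$ lie in $\cT$
and satisfy $\|k_x\|\le\sqrt N$ and $[k_x,f]=Sf(x)$. On $\cT$ define $A=I-STS$.
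The identity $L^2H_q^{-1}=T+L^2TS^2H_q^{-1}$ gives $A^{-1}=I+L^2SH_q^{-1}S$. Hence
\begin{equation}
 \|A^{-1}\|\le K:=1+L^2/\lambda\le C\kappa,\qquad N\le C(1+M)^{d/2}.
 \label{eq:KN}
\end{equation}
Put $D=3c_0\sqrt N$.

\begin{lemma}
\label{lem:probe}
Each of the following can be generated with at most one evaluation of $q$ on
average. The identities hold for all bounded Borel $f$.
\begin{enumerate}
\item[(a)] For $x\in\Torus$, a pair $(w,Y)$ with $|w|\le2c_0$ and
$\E[wf(Y)]=Tf(x)$.
\item[(b)] For $y\in\cT$, a pair $(W,Y)$ with $|W|\le2c_0\|y\|$ and
$\E[Wf(Y)]=[Sy,Tf]$.
\end{enumerate}
We call the second pair a probe for $y$. It satisfies
\begin{equation}
 \E[y-Wk_Y]=Ay,\qquad \|y-Wk_Y\|\le D\|y\|.
 \label{eq:probe}
\end{equation}
\end{lemma}

\begin{proof}
For (a), choose $m\ge0$ with probability $2^{-m-1}$, so that $\E m=1$. Draw
independent $\xi_0,\dots,\xi_m$ with density $|\phi|/\|\phi\|_1$. Put
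$X_l=x+\xi_0+\dots+\xi_l$, $Y=X_m$, and
\[
 w=2^{m+1}\prod_{l=0}^m\bigl(\|\phi\|_1\operatorname{sgn}\phi(\xi_l)\bigr)
   \prod_{l=0}^{m-1}\bigl(-L^{-2}V(X_l)\bigr).
\]
The claims follow from \eqref{eq:T} and $L^{-2}|V|\le1/(2c_0)$.

For (b), take $W=0$ if $Sy=0$. Otherwise draw $X$ with density $|Sy|/\|Sy\|_1$,
apply (a) at $X$, and put $W=w\,\|Sy\|_1\,Sy(X)/|Sy(X)|$. The bound follows from
$\|Sy\|_1\le\|y\|$. Taking $f=k_x$ gives $\E[Wk_Y(x)]=[Sy,Tk_x]=STSy(x)$, which
proves \eqref{eq:probe}.
\end{proof}

Probes give a rough solver for $A$. It is allowed to be biased.

\begin{lemma}
\label{lem:solver}
Given $g\in\cT$, one can use at most $CK^2N$ probes to generate $y\in\cT$ with
\[
 \E\|g-Ay\|^2\le\tfrac18\|g\|^2,\qquad \E\|y\|^2\le2K^2\|g\|^2 .
\]
\end{lemma}

Appendix~\ref{app:solver} contains the proof.

\subsection{Bounded estimators of phases}

Repeated residual correction with this solver estimates $[Sg,u]$ by a sum that is
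not bounded. We estimate the phase $\exp(i\re[Sg,u])$ instead. In this subsection
we assume a helper with mean $u(x)$ and modulus at most $\Lambda$, where
$\Lambda\ge1$. For a known $f\in L^1$, one helper call at a point with density
proportional to $|f|$ gives an unbiased estimate of $[f,u]$ with modulus at most
$\Lambda\|f\|_1$.

\begin{lemma}
\label{lem:series}
Suppose that independent unbiased estimates of $\delta\in\mathbb R$ with modulus
at most $b\le1$ are available.
\begin{enumerate}
\item[(a)] There is an unbiased estimator of $e^{i\delta}$ with modulus at most
$e^b$ that uses at most $b$ estimates on average.
\item[(b)] There is an unbiased estimator of $(1+i\delta)e^{-i\delta}$ with
modulus at most $1+b^2$ that uses at most $3b^2$ estimates on average.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $b=0$ is trivial. For a series $\sum_mf_m\delta^m$ put
$F=\sum_m|f_m|b^m$. Choose $m$ with probability $|f_m|b^m/F$ and return
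$F(f_m/|f_m|)\prod_{l\le m}(\widehat\delta_l/b)$, where the $\widehat\delta_l$ are
independent estimates. This is unbiased and bounded by $F$. In (a), $m$ is Poisson
with mean $b$. In (b), $f_0=1$ and $|f_m|=(m-1)/m!$ for $m\ge1$. The claims follow
from $\sum_{m\ge2}(m-1)/m!=1$ and $\sum_{m\ge2}m(m-1)/m!=e$.
\end{proof}

Put $\eta=1/30$ and $\beta=5c_0^3\Lambda$. Given $g\in\cT$, the procedure
$\mathsf{Phase}(g)$ starts from $g_0=g$ and $Z_0=1$. It performs the following
steps for $j=0,1,\dots$.
\begin{enumerate}
\item If $\Lambda\|g_j\|\le\eta$, estimate $\exp(i\re[Sg_j,u])$ by
Lemma~\ref{lem:series}(a) with $b=\eta$. Return this estimate multiplied by $Z_j$.
\item Otherwise apply Lemma~\ref{lem:solver} to $g_j$ and call the result $y_j$.
Set
\[
 n_j=\bigl\lceil16K^2D^2+2^j\eta^{-1}\beta^2\|y_j\|^2\bigr\rceil .
\]
\item Draw $n_j$ independent probes $(W_t,Y_t)$ for $y_j$ and put
\[
 g_{j+1}=g_j-\frac1{n_j}\sum_t(y_j-W_tk_{Y_t}),\qquad
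 \theta_j=\frac1{n_jL^2}\sum_t\re\bigl(W_th(Y_t)\bigr).
\]
\item For each $t$, consider the unknown number
\begin{equation}
 \delta_t=\frac1{n_j}\re\Bigl(L^{-2}W_th(Y_t)+[\,W_tSk_{Y_t}-Sy_j,\,u\,]\Bigr).
 \label{eq:delta}
\end{equation}
Estimate $(1+i\delta_t)e^{-i\delta_t}$ by Lemma~\ref{lem:series}(b) with
$b=b_j:=\beta\|y_j\|/n_j$, and call the result $F_t$. Put
$Z_{j+1}=Z_je^{i\theta_j}\prod_tF_t$.
\end{enumerate}

\begin{proposition}
\label{prop:phase}
The procedure $\mathsf{Phase}(g)$ halts almost surely. Its output has mean
$\exp(i\re[Sg,u])$ and modulus at most $2$. On average it makes at most $1/4$
helper calls and at most
\[
 C_{d,\Lambda}\,K^2\bigl\{N\log(2+\|g\|)+\|g\|^2\bigr\}
\]
evaluations of $q$.
\end{proposition}

\begin{proof}
\emph{Modulus and helper calls.}
We have $L^{-2}|h|\le1$ and $\|Sk_x\|_1\le c_0^2$. One helper call therefore gives
an unbiased estimate of \eqref{eq:delta} with modulus at most
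$\{2c_0+\Lambda(2c_0^3+1)\}\|y_j\|/n_j\le b_j$. On every run, the choice of $n_j$
ensures that
\[
 n_jb_j^2\le2^{-j}\eta .
\]
In particular $b_j\le1$, so step 4 is legitimate. It follows that
$|Z_j|\le e^{2\eta}$ for all $j$, and the output has modulus at most
$e^{3\eta}<2$. The expected number of helper calls is at most
$3\cdot2\eta+\eta<1/4$.

\emph{Termination and cost.}
Given the history up to and including $y_j$, \eqref{eq:probe} bounds the mean of
$\|g_{j+1}\|^2$ by $\|g_j-Ay_j\|^2+D^2\|y_j\|^2/n_j$. By Lemma~\ref{lem:solver}
and $n_j\ge16K^2D^2$, the average of this bound over $y_j$ is at most
$\|g_j\|^2/4$. If $\tau$ is the index at which step 1 applies, then
\[
 \E[\|g_j\|^2;\,\tau\ge j]\le4^{-j}\|g\|^2,\qquad
 \Pp(\tau>j)\le4^{-j}(\Lambda\|g\|/\eta)^2 .
\]
Hence $\E\tau\le C_\Lambda\log(2+\|g\|)$. The expected number of probes is at most
\[
 CK^2N\,\E\tau+\eta^{-1}\beta^2\sum_{j\ge0}2^j\cdot2K^24^{-j}\|g\|^2,
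\]
which gives the stated cost.

\emph{Unbiasedness.}
By Lemma~\ref{lem:probe}(b) and \eqref{eq:T}, a probe for $y_j$ satisfies
\[
 \E\bigl[W\{L^{-2}h(Y)+S^2u(Y)\}\bigr]=[Sy_j,u].
\]
Since $S^2u(Y)=[Sk_Y,u]$, the $\delta_t$ are independent and centered given the
history up to $y_j$. Steps 3 and 4 give
\[
 \theta_j+\re[Sg_{j+1},u]=\re[Sg_j,u]+\sum_t\delta_t .
\]
Put $\mathcal M_j=Z_j\exp(i\re[Sg_j,u])$. Then
$\mathcal M_{j+1}=\mathcal M_j\prod_te^{i\delta_t}F_t$. Averaging over the helper
calls and the other randomness of step 4 turns this product into
$\prod_t(1+i\delta_t)$, whose mean over the probes is $1$. Thus
$\mathcal M_{j\wedge\tau}$ is a bounded martingale, and
$\E\mathcal M_\tau=\mathcal M_0$. The output of step 1 has conditional mean
$\mathcal M_\tau$.
\end{proof}

\subsection{Closing the recursion}

The bound $2$ in Proposition~\ref{prop:phase} does not depend on $\Lambda$. This
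allows us to build the helper out of the phases that it is used to estimate.

\begin{theorem}[Phase forward coin]
\label{thm:phase}
We have $\cC_3\le C_d\,\kappa^2(1+M)^{d/2}\log(2+M)$.
\end{theorem}

\begin{proof}
Fix a smooth odd $2\pi$-periodic function equal to the identity on $[-1,1]$. Its
Fourier series gives
\[
 t=\sum_{m\ge1}\alpha_m\sin(mt)\quad(|t|\le1),\qquad
 \sum_mm^2|\alpha_m|<\infty .
\]
Put $\alpha=\sum_m|\alpha_m|$ and $\Lambda=2c_0(1+4\alpha c_0^2)$. Suppose that
$\|g\|\le\sqrt N$ and $|[Sg,u]|\le1$. Choose $m$ with probability
$|\alpha_m|/\alpha$ and return
$\alpha\operatorname{sgn}(\alpha_m)\im\mathsf{Phase}(mg)$. This is an unbiased
estimate of $\re[Sg,u]$ with modulus at most $2\alpha$. On average it makes at
most $1/4$ helper calls and $CK^2N\log(2N)$ evaluations.

Now define $\mathsf P(x)$. Draw $(w,Y)$ from Lemma~\ref{lem:probe}(a) and put
$g=k_Y/c_0^2$. Then $[Sg,u]=S^2u(Y)/c_0^2$ has modulus at most $1$, because
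$\|u\|_\infty\le1$. Apply the preceding estimator to $g$ and to $-ig$, with
results $z_1$ and $z_2$, and return
\[
 w\bigl\{L^{-2}h(Y)+c_0^2(z_1+iz_2)\bigr\}.
\]
By \eqref{eq:T} this has mean $u(x)$. Its modulus is at most $\Lambda$, and it
makes at most $1/2$ helper calls on average. Lemma~\ref{lem:rec} yields an unbiased
estimator of $u(s)$ with modulus at most $\Lambda$ and cost $CK^2N\log(2N)$.

It remains to change the normalization. Put $t=\re u(s)\in[-1,1]$ and note that
$\Lambda>2$. The estimator gives a $(\Lambda-t)/(2\Lambda)$-coin. The linear
factory with multiplier $2\Lambda/(\Lambda+2)$ turns this into a coin with mean
$(\Lambda-t)/(\Lambda+2)\le1-1/(\Lambda+2)$. The complement has mean
$(2+t)/(\Lambda+2)$. A second factory, with multiplier $(\Lambda+2)/4$, gives mean
$(2+t)/4\le3/4$. The two factories multiply the cost by a constant, and
\eqref{eq:KN} completes the proof.
\end{proof}

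\section{Lower bounds for forward coins and posterior samplers}
\label{sec:lower}

The lower bounds have two steps. We first find two uniformly close potentials
whose observables differ. We then hide each of them in a fine random checkerboard,
so that an exact evaluation reveals only one noisy sign.

\subsection{Close potentials with separated observables}

Call $(q,h)$ \emph{interior} to $\cA_2$ or $\cA_3$ if $q$ and $h$ are real,
$|q|\le M/2$, and the inequalities in the displayed definition of the class are
strict.

\begin{proposition}
\label{prop:pair}
Let $0<\sigma\le1/16$. Let either $j=2$ and $\kappa\ge6$, or $j=3$ and
$M\ge M_0(d,\lambda)$. There are pairs $(q^0,h)$ and $(q^1,h)$ interior to $\cA_j$
such that $|p_s(q^1)-p_s(q^0)|=\sigma$ and
\[
 \delta:=\|q^1-q^0\|_\infty\le
 \begin{cases}32\,\sigma\lambda,&j=2,\\
 C_{d,\lambda}\,\sigma M^{-d/4},&j=3.\end{cases}
\]
\end{proposition}

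\begin{proof}
For $j=2$, take $h=\lambda$ and the constant solutions $u^0=\frac12$ and
$u^1=\frac12-4\sigma\ge\frac14$. The potentials $q^i=\lambda(1/u^i-1)$ lie in
$[\lambda,3\lambda]$ and differ by $8\sigma\lambda/u^1$.

For $j=3$, translate $s$ to $0$. Put
\[
 c_1=6\cdot2^{d/2},\quad R=\min\Bigl\{\frac18,\frac1{24c_1\lambda}\Bigr\},\quad
 \Gamma=3\lambda\Bigl(1+\frac{4c_1}R\Bigr),\quad
 \Omega=\Torus\setminus\{|x|<R\}.
\]
For $\ell\ge1/R$ let $\varrho=(|x|^2+\ell^{-2})^{1/2}$ and
\[
 \psi_0=\varrho^{-(d-1)/2}+\ell^{-1/2}\varrho^{-(d+1)/2}.
\]
Let $\psi=\zeta_0\psi_0+1-\zeta_0$, where $0\le\zeta_0\le1$ is a fixed smooth
cutoff equal to one for $|x|\le2R$ and to zero for $|x|\ge3R$. Then
$1\le\psi\le\psi(0)$ and $\psi(0)\ge\ell^{d/2}$. Define
\[
 \lambda+q^0=\frac{\Delta\psi}{2\psi}+\Gamma\ind_\Omega,
 \qquad\text{so that}\qquad H_{q^0}\psi=\Gamma\psi\ind_\Omega .
\]
Since $|\Delta\varrho^{-a}|\le C_{a,d}\,\ell^2\varrho^{-a}$, we have
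$|q^0|\le C_{d,\lambda}\ell^2$. On $\{|x|\ge R/2\}$, both $\psi$ and $q^0$ are
bounded uniformly in $\ell$.

We claim that $H_{q^0}\ge3\lambda$. Consider the radial weight
\[
 m(r)=\psi_0(r)^2r^{d-1}=(r/\varrho)^{d-1}(1+\ell^{-1/2}/\varrho)^2 .
\]
It satisfies $\int_0^1m\le2+\pi$, and $m(r)\ge2^{-(d-1)/2}$ for $r\ge1/\ell$. For
$r'\le r\le1/\ell$ it satisfies $m(r')\le2^{(d+1)/2}m(r)$. Thus
$\int_0^rm\le c_1m(r)$ for $0<r\le1$. If $F$ is Lipschitz and $F(2R)=0$, the
Cauchy--Schwarz inequality gives
$|F(r)|^2\le\int_r^{2R}m^{-1}\cdot\int_0^{2R}|F'|^2m$. Integrating against $m$ and
exchanging the order of integration, we obtain
\[
 \int_0^{2R}|F|^2m\le2c_1R\int_0^{2R}|F'|^2m .
\]
Let $f$ be smooth on $\Torus$. Apply this inequality along each ray to $\zeta_1f$,
where $\zeta_1$ equals one up to radius $R$ and decreases linearly to zero at
$2R$. Adding the integral over $\Omega$ gives
\begin{align*}
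 \int\psi^2|f|^2
 &\le4c_1R\int\psi^2|\nabla f|^2+\Bigl(1+\frac{4c_1}R\Bigr)\int_\Omega\psi^2|f|^2\\
 &\le\frac1{3\lambda}\Bigl(\frac12\int\psi^2|\nabla f|^2
     +\Gamma\int_\Omega\psi^2|f|^2\Bigr).
\end{align*}
By integration by parts, the last bracket equals
$\langle\psi f,H_{q^0}\psi f\rangle$. This proves the claim.

Fix a smooth $0\le\omega\le1$ that vanishes for $|x|\le R/2$ and equals one on
$\Omega$. Put $u^0=a_0\omega$ and $h=H_{q^0}u^0$. Since $q^0$ is uniformly bounded
on the support of $\omega$, we can choose $a_0\in(0,1/4]$ independently of $\ell$
so that $|h|\le\lambda$. Now put
\[
 u^1=u^0+\frac{4\sigma\psi}{\psi(0)},\qquad
 q^1=q^0-\frac{4\sigma\Gamma\psi}{\psi(0)\,u^1}\,\ind_\Omega .
\]
Then $H_{q^1}u^1=h$, both solutions take values in $[0,1/2]$, and
$u^1(0)-u^0(0)=4\sigma$. Because $u^1\ge a_0$ on $\Omega$, we have
$\delta\le C_{d,\lambda}\sigma\ell^{-d/2}$. Take $\ell$ to be a small constant
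multiple of $\sqrt M$. For large $M$, both potentials are bounded by $M/2$ and
both operators are at least $2\lambda$.
\end{proof}

The operators in this example are real and positive definite. By
Theorem~\ref{thm:phase}, allowing indefinite and complex operators raises the
worst-case cost by at most a further logarithmic factor.

\subsection{Random checkerboards}

Divide $\Torus$ into $n^d$ equal cubes. For real $q$ with $|q|\le M/2$, let
$q^{[n]}$ take an independent value $\pm M$ on each cube, with mean equal to the
average of $q$ there. For continuous $f$, the integral $\int q^{[n]}f$ has
variance at most $M^2n^{-d}\|f\|_\infty^2$, and its mean tends to $\int qf$. Hence
$q^{[n]}\to q$ weak-$*$ in probability. If $(q,h)$ is interior to $\cA_j$, then
Lemma~\ref{lem:weak}, applied along almost surely convergent subsequences, gives
\begin{equation}
 \Pp\{(q^{[n]},h)\in\cA_j\}\to1,\qquad
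 p_s(q^{[n]})\to p_s(q)\ \text{ in probability}.
 \label{eq:checker}
\end{equation}

Suppose that an algorithm makes at most $r$ evaluations of the checkerboard of
$q^0$ or of $q^1$. A query in a visited cube reveals nothing new, and a query in a
new cube reveals an independent sign. The two possible means $m_0,m_1$ of that
sign lie in $[-\frac12,\frac12]$ and differ by at most $\delta/M$. The relative
entropy of the two sign laws is at most
$(m_1-m_0)^2/(1-m_0^2)\le4\delta^2/(3M^2)$. By the chain rule and Pinsker's
inequality, the laws of the two transcripts satisfy
\begin{equation}
 d_{\mathrm{TV}}\le\sqrt{2r/3}\;\delta/M .
 \label{eq:tv}
\end{equation}

\begin{theorem}[Lower bounds for forward coins]
\label{thm:lower}
We have $\cC_1\ge\kappa/4$, $\cC_2\ge10^{-5}\kappa^2$ and
$\cC_3\ge c_{d,\lambda}M^{2+d/2}$.
\end{theorem}

\begin{proof}
Consider a forward coin of cost $Q$. For $\cA_1$, take $h=\lambda$. Compare $q=0$
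with the potential that equals $M$ on each cube independently with probability
$\theta$, and vanishes on the other cubes. With the same internal randomness, the
two runs agree unless the run on $q=0$ queries an occupied cube. This has
probability at most $\theta Q$. As $n\to\infty$, the random potential tends
weak-$*$ in probability to $\theta M$. Lemma~\ref{lem:weak} therefore gives
\[
 \theta Q\ge\frac14\Bigl(1-\frac1{1+\theta\kappa}\Bigr).
\]
Letting $\theta\downarrow0$ yields $Q\ge\kappa/4$.

For $j=2,3$, use Proposition~\ref{prop:pair} with $\sigma=1/16$. Put
$r=\lfloor4Q/\sigma\rfloor$, and consider the event that the coin returns $1$
within $r$ evaluations. For an input in $\cA_j$, Markov's inequality puts the
probability of this event in $[p_s(q)-\sigma/4,\,p_s(q)]$. Letting $n\to\infty$ in
\eqref{eq:checker} and \eqref{eq:tv} gives $3\sigma/4\le\sqrt{2r/3}\,\delta/M$.
Therefore
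\[
 Q\ge\frac{\sigma r}4\ge\frac{\sigma^3M^2}{5\delta^2}.
\]
This is at least $\kappa^2/81920$ for $j=2$, and at least
$c_{d,\lambda}M^{2+d/2}$ for $j=3$. The remaining ranges $\kappa<6$ and $M<M_0$
are covered by $\cC_3\ge\cC_2\ge\cC_1\ge\kappa/4$.
\end{proof}

For $j=2,3$ and large $M$, the same argument gives bounds of the same order for
coins with bias up to $1/100$, because $3\sigma/4>2/100$. Exactness thus costs at
most a constant factor on $\cA_2$ and a logarithmic factor on $\cA_3$.

\subsection{Consequences for posterior sampling}

Fix $h$, and let $\mu_0$ be a prior under which $(q,h)\in\cA_j$ almost surely. For
sensors $s_1,\dots,s_J$ and data $y\in[0,1]^J$, the posterior is
\[
 \mu^y(\mathrm dq)=\frac1Z
 \exp\Bigl\{-\frac1{2\sigma^2}\sum_{i=1}^J(p_{s_i}(q)-y_i)^2\Bigr\}
 \mu_0(\mathrm dq),
\]
where $Z$ is the normalizing constant. A \emph{selection sampler} draws
independent fields from $\mu_0$, observes them only through point evaluations, and
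returns one of them. It need not use forward coins.

\begin{corollary}
\label{cor:posterior}
Let $j\in\{2,3\}$.
\begin{enumerate}
\item[(a)] For every such prior and every $\sigma\le1$, there is an exact
selection sampler that uses at most $2J^2\sigma^{-4}/Z$ forward coins on average.
Each coin obeys the upper bound of Theorem~\ref{thm:main}.
\item[(b)] Let $M$ and $\sigma$ be as in Proposition~\ref{prop:pair}. There are a
source, a prior on $\cA_j$ and a single datum, with $Z\ge1/2$, for which the
following holds. Every selection sampler whose output is within $1/100$ of $\mu^y$
in total variation makes on average at least $c\,\sigma^{-2}\kappa^2$ evaluations
if $j=2$, and at least $c_{d,\lambda}\sigma^{-2}M^{2+d/2}$ if $j=3$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Put $a=1/(2\sigma^2)$. By \citet[Theorem~3.2, Proposition~3.3 and
Appendix~A]{DY}, for each $n\ge2$ there is a coin with mean
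$e^{-ab}e^{-a(p-y)^2}$ that uses at most $an$ $p$-coins on average. Here
$b\in[0,1/(2n)]$ does not depend on $p$. Take $n=\lceil J/\sigma^2\rceil+1$ and
return the first prior draw for which all $J$ such coins succeed. Its law is
$\mu^y$, and the expected number of forward coins is at most
$e^{1/4}Jan/Z\le2J^2\sigma^{-4}/Z$.

(b) Take $q^0,q^1$ from Proposition~\ref{prop:pair}, and put $y=p_s(q^0)$ and
$r=\lfloor M^2/(100\delta^2)\rfloor$. Draw a fair label $I\in\{0,1\}$ and then the
checkerboard of $q^I$. Let $\mu_0$ be the law of this field conditioned on
membership in $\cA_j$. By \eqref{eq:checker}, as $n\to\infty$ the event
$\{|p_s(q)-y|<\sigma/2\}$ agrees with $\{I=0\}$ up to probability $o(1)$. Its
posterior probability tends to $(1+e^{-1/2})^{-1}>0.622$, and
$Z\to(1+e^{-1/2})/2$.

Suppose that a sampler with the stated accuracy makes at most $(r+1)/50$
evaluations on average. If it asks for more than $r$, stop it and return the first
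field. This changes the output with probability at most $0.02$. The stopped
sampler inspects or returns at most $r+1$ fields. Removing the conditioning on
$\cA_j$, and replacing the above event by the label, therefore changes
probabilities by $o(1)$, uniformly over samplers. For one sufficiently large $n$,
the returned label is thus $0$ with probability at least $0.59$.

Now generate every field from $q^0$ regardless of its label. The returned label is
then fair. The argument for \eqref{eq:tv}, applied conditionally on the labels,
shows that the two experiments differ in total variation by at most
$\sqrt{2/300}<0.09$. This is a contradiction. The expected number of evaluations
therefore exceeds $(r+1)/50\ge M^2/(5000\,\delta^2)$.
\end{proof}

At a fixed noise level $\sigma\le1/16$ and with one sensor, the new coins thus
give selection samplers with the optimal worst-case dependence on $M$ among
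problems with $Z\ge1/2$, up to the logarithm when $j=3$. We make no claim of
optimality in $\sigma$.

\section{Conclusion}
\label{sec:conclusion}

Exact Bernoulli access to the elliptic resolvent does not require a nonnegative
potential. Under the maximum principle it costs $\Theta((M/\lambda)^2)$
evaluations in every dimension. Under $L^2$ stability and $|u|\le1$ it remains
possible for indefinite and complex operators, and the optimal exponent of $M$ is
$2+d/2$.

We have not determined whether the logarithm in the last upper bound is necessary.
The example behind the last lower bound uses a point sensor and a sign-changing
source, so it does not settle the cost for averaged sensors or a constant source.
The lower bounds also use rough potentials, and known smoothness may reduce the
cost. Unbounded potentials are not treated.

\appendix

\section{Averaged iteration for the finite system}
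\label{app:solver}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Put $\epsilon=1/(10K)$. For $z=(x,y)\in\cT^2$ define
$Bz=\epsilon z+(Ay,-A^*x)$. The second term is skew-adjoint, so
\[
 \re\langle z,Bz\rangle=\epsilon\|z\|^2,\qquad \|Bz\|\ge\|z\|/K .
\]
Since $A$ is symmetric for the bilinear pairing, $A^*x=\overline{A\bar x}$. By
\eqref{eq:probe}, two probes give an unbiased estimate of $Bz$ with norm at most
$2D\|z\|$.

Put $G=(g,0)$, $\gamma=\epsilon/(16D^2)$ and $z_0=0$. Iterate
$z_{t+1}=z_t+\gamma(G-\widehat B_t)$, where $\widehat B_t$ is a fresh estimate of
$Bz_t$. Using $2\|g\|\|z\|\le\frac\epsilon2\|z\|^2+\frac2\epsilon\|g\|^2$, we get
\begin{align*}
 \E[\|z_{t+1}\|^2\mid z_t]
 &\le(1-2\gamma\epsilon+8\gamma^2D^2)\|z_t\|^2
     +2\gamma\|g\|\|z_t\|+2\gamma^2\|g\|^2\\
 &\le(1-\gamma\epsilon)\|z_t\|^2+3\gamma\|g\|^2/\epsilon .
\end{align*}
Hence $\E\|z_t\|^2\le3\|g\|^2/\epsilon^2$ for all $t$.

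Let $n=\lceil2500D^2/\epsilon^2\rceil$, so that $n\le CK^2N$, and let
$z=(x,y)$ now denote the average of $z_0,\dots,z_{n-1}$. Summing the iteration
gives
\[
 \rho:=G-Bz=\frac{z_n}{n\gamma}+\frac1n\sum_{t<n}(\widehat B_t-Bz_t).
\]
The summands are martingale differences. Therefore
\[
 (\E\|\rho\|^2)^{1/2}\le\frac{\sqrt3\,\|g\|}\epsilon
 \Bigl(\frac1{n\gamma}+\frac{2D}{\sqrt n}\Bigr)\le\frac{\|g\|}{10}.
\]
The first component of $\rho$ is $g-\epsilon x-Ay$, and
$\|x\|\le K\|Bz\|\le K(\|g\|+\|\rho\|)$. Thus
$(\E\|g-Ay\|^2)^{1/2}\le0.21\|g\|$. Since $\|y\|\le K\|Ay\|$, also
$(\E\|y\|^2)^{1/2}\le1.21K\|g\|$. Both stated bounds follow.
\end{proof}

\section{Weak stability of the resolvent}

The following compactness argument is standard; we include it in the form used in
Section~\ref{sec:lower}.

\begin{lemma}
\label{lem:weak}
Suppose that $|q_n|\le M$, that $q_n\to q$ weak-$*$ in $L^\infty$, and that $H_q$
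is invertible. Then $H_{q_n}$ is invertible for large $n$, and
$H_{q_n}^{-1}\to H_q^{-1}$ in operator norm on $L^2$ and on $L^\infty$.
\end{lemma}

\begin{proof}
Put $G=H_q^{-1}$, and let $V_n$ be multiplication by $q_n-q$. For $2\le p<\infty$,
elliptic regularity shows that $G$ maps $L^p$ boundedly into $W^{2,p}$. It is
therefore compact on $L^p$, and compact from $L^p$ to $L^\infty$ when $p>d/2$. The
operators $V_n$ are uniformly bounded and tend to zero in the weak operator
topology on $L^p$. Multiplying on the left by a compact operator gives strong
convergence, and then multiplying on the right by a compact operator gives norm
convergence. Hence $GV_nG\to0$ in norm on $L^2$ and on $L^\infty$.

It follows that $(GV_n)^2\to0$ on both spaces. Thus $I+GV_n$ has a uniformly
bounded inverse for large $n$. Since $H_{q_n}=H_q(I+GV_n)$, we conclude that
$H_{q_n}^{-1}-G=-(I+GV_n)^{-1}GV_nG\to0$.
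\end{proof}

\begin{thebibliography}{99}

\bibitem[Anand and Jerrum(2022)]{AJ}
K.~Anand and M.~Jerrum. Perfect sampling in infinite spin systems via strong
spatial mixing. \emph{SIAM J. Comput.} 51, 2022.

\bibitem[Beskos and Roberts(2005)]{BR}
A.~Beskos and G.~O. Roberts. Exact simulation of diffusions.
\emph{Ann. Appl. Probab.} 15, 2005.

\bibitem[Beskos et~al.(2006)]{BPRF}
A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts, and P.~Fearnhead. Exact and
computationally efficient likelihood-based estimation for discretely observed
diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.

\bibitem[Blanchet et~al.(2026)]{BJL}
J.~Blanchet, J.~Jin, and H.~Liu. Exact simulation of multivariate diffusions and
bridges. arXiv:2610.11330, 2026.

\bibitem[Davies and Simon(1991)]{DS}
E.~B. Davies and B.~Simon. $L^p$ norms of non-critical Schr\"odinger semigroups.
\emph{J. Funct. Anal.} 102, 1991.

\bibitem[Deng and Yang(2026)]{DY}
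Z.~Deng and X.~Yang. Exact likelihood-coin Poisson sampling for Bayesian inverse
problems with sharp complexity bounds. arXiv:2609.14225, 2026.

\bibitem[Halton(1994)]{Hal}
J.~H. Halton. Sequential Monte Carlo techniques for the solution of linear
systems. \emph{J. Sci. Comput.} 9, 1994.

\bibitem[Heinrich(2006)]{Hein}
S.~Heinrich. The randomized information complexity of elliptic PDE.
\emph{J. Complexity} 22, 2006.

\bibitem[Huber(2016)]{Hub16}
M.~Huber. Nearly optimal Bernoulli factories for linear functions.
\emph{Combin. Probab. Comput.} 25, 2016. arXiv:1308.1562.

\bibitem[Huber(2019)]{Hub19}
M.~Huber. Designing perfect simulation algorithms using local correctness.
arXiv:1907.06748, 2019.

\bibitem[Kwas(2004)]{Kwas}
M.~Kwas. Complexity of multivariate Feynman--Kac path integration in randomized
and quantum settings. arXiv:quant-ph/0410134, 2004.

\bibitem[Liu et~al.(2026)]{LWYZ}
H.~Liu, C.~Wang, Y.~Yin, and C.~Zhou. Exact local sampling from coupling
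independence. arXiv:2612.31093, 2026.

\bibitem[McKean(1975)]{McK}
H.~P. McKean. Application of Brownian motion to the equation of
Kolmogorov--Petrovskii--Piskunov. \emph{Comm. Pure Appl. Math.} 28, 1975.

\bibitem[McLeish(1974)]{McL}
D.~L. McLeish. Dependent central limit theorems and invariance principles.
\emph{Ann. Probab.} 2, 1974.

\bibitem[Novak(1988)]{Nov}
E.~Novak. \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}.
Lecture Notes in Mathematics 1349, Springer, 1988.

\bibitem[Polyak and Juditsky(1992)]{PJ}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by
averaging. \emph{SIAM J. Control Optim.} 30, 1992.

\bibitem[Sawhney et~al.(2022)]{Saw}
R.~Sawhney, D.~Seyb, W.~Jarosz, and K.~Crane. Grid-free Monte Carlo for PDEs with
spatially varying coefficients. \emph{ACM Trans. Graph.} 41, 2022.

\end{thebibliography}
\end{document}
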